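# Asymptotically optimal tiled QR factorization on a limited number of processors: square and tall matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the QR factorization of a matrix of $p\times q$ tiles on $P$ processors, when both the elimination list and the schedule may be chosen. We use the model of Bouwmeester, Jacquelin, Langou and Robert (flop-based weights, no communication cost), with $q\to\infty$, $p/q\to\lambda$ and $P/q^2\to c>0$. For every $c$, we determine the optimal makespan up to $o(q)$ when $p=q$ and when $\lambda\ge2$. For $\lambda\ge 2$, Fibonacci and Greedy attain it. For $p=q$ a new list attains it: this list reaches the critical path length $22q+o(q)$ with about $0.259\,q^2$ processors, whereas Fibonacci and Greedy need about $0.326\,q^2$. We also find the number of processors needed to reach $22q+o(q)$ for every $\lambda>1$. It is discontinuous at the square shape, since it tends to about $0.326\,q^2$ as $\lambda$ decreases to $1$.

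## 1 Introduction

Given a matrix of $p\times q$ tiles with $p\ge q$, we ask how fast $P$ processors can compute its QR factorization. Two choices have to be made. The elimination list says which row zeroes out which tile, and thereby fixes a graph of tasks. The schedule then says when each task runs.

Bouwmeester, Jacquelin, Langou and Robert [1] treat the case of unlimited processors. They adapt the Fibonacci [8] and Greedy [4, 5, 8] orderings to tiles. When $p$ and $q$ are proportional, both have critical path length $22q+o(q)$, which is asymptotically optimal. For $P$ processors, they predict performance with the roofline bound, the larger of the critical path length and the total work divided by $P$. This leaves open how close to the roofline one can get, and whether these two lists remain the best ones.

Bouwmeester [2, Chapter 5] poses the joint optimization of list and schedule. He solves small instances, and finds that a list with optimal critical path can be suboptimal on $P$ processors. To our knowledge, no lower bound asymptotically better than the roofline has been proved for all lists.

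Two related problems are better understood. In the coarse-grain model, where each elimination is one unit task, Cosnard and Daoudi [3] found the asymptotic optimum for a square matrix of order $n$. In particular, $n/(2+\sqrt2)+o(n)$ processors are needed to reach time $2n+o(n)$. For the Cholesky factorization of $n\times n$ tiles, where the task graph is fixed, Quach and Langou [9] show that between $0.185\,n^2$ and about $0.25\,n^2$ processors are needed to reach the critical path. They suggest extending their method to QR.

Our lower bounds start from the same observation as [2, 9]: only tasks with short outgoing paths can run near the end. The difficulty is to count these tasks for every list at once. We show that, up to lower-order terms, no list has more of them than the better of two extreme cases, which correspond to the flat tree and to Fibonacci. We then build matching schedules.

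This gives the asymptotically optimal makespan for square matrices and for $p/q\to\lambda\ge2$, whenever $P$ is of order $q^2$. In the tall case, no list improves on those of [1] to leading order. In the square case, they need 26% more processors than necessary to reach time $22q+o(q)$. For $1<\lambda<2$ we determine the number of processors needed to reach that time, but not the whole trade-off.

Section 2 recalls the model. Section 3 presents the algorithms and states the main theorem. Section 4 proves the lower bounds, and Section 5 constructs the schedules and completes the proof. Section 6 concludes.

## 2 The QR factorization algorithm

### 2.1 Elimination lists

The transformation $\mathit{elim}(i,\mathit{piv},k)$ uses row $\mathit{piv}$ to zero out tile $(i,k)$. We say that it belongs to *panel* $k$. An *elimination list* contains one such transformation for each tile below the diagonal. When $\mathit{elim}(i,\mathit{piv},k)$ occurs, both rows must have been zeroed out in all earlier panels, and neither in panel $k$. Panel $k$ thus has $p-k$ eliminations, which involve rows $k,\dots,p$.

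### 2.2 Kernels

We use the TT kernels of [1]. For each row $i\ge k$, each elimination $e=\mathit{elim}(i,\mathit{piv},k)$ and each column $j>k$, the tasks are as follows.

| Task | Weight | Tiles written |
|---|---|---|
| GEQRT$(i,k)$ | 4 | $(i,k)$ |
| UNMQR$(i,k,j)$ | 6 | $(i,j)$ |
| TTQRT$(e)$ | 2 | $(i,k)$, $(\mathit{piv},k)$ |
| TTMQR$(e,j)$ | 6 | $(i,j)$, $(\mathit{piv},j)$ |

The tasks of weight 6 are *updates*. GEQRT$(i,k)$ precedes UNMQR$(i,k,j)$, and TTQRT$(e)$ precedes TTMQR$(e,j)$. The tasks that write a given tile run panel by panel. Within a panel, the GEQRT or UNMQR comes first and the others follow in list order.

Every list has total weight $W=6pq^2-2q^3$ [1]. A TS kernel splits into two of the tasks above with the same total weight [1], so our lower bounds also cover TS kernels.

### 2.3 Execution schemes

A *schedule* gives each task a start time so that all dependencies are respected. It runs on $P$ processors if at most $P$ tasks are active at any time. Its *makespan* is the time at which the last task ends. Let $\mathrm{Opt}$ be the least makespan on $P$ processors, over all lists and schedules.

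Throughout, $q\to\infty$, $p/q\to\lambda\in[1,\infty)$ and $P/q^2\to c\in(0,\infty)$. We put
$$\mu=\lambda-1,\qquad w=4+6\mu,$$
so that $W=(w+o(1))q^3$. We write $x_+=\max(x,0)$.

## 3 Optimal makespans

### 3.1 Coarse-grain algorithms

A *coarse schedule* gives each elimination a positive integer step, and the steps increase strictly along the eliminations that involve any one row.

Fibonacci completes panel $k$ by step $2k+O(\sqrt q)$ [8]. So does Greedy, which is optimal in the coarse-grain model [4, 5] and whose first $k$ panels do not depend on later columns.

Conversely, let $Z_k(t)$ count the rows zeroed out in panel $k$ after $t$ steps, with $Z_0=p$. Then $Z_k(t+1)\le(Z_{k-1}(t)+Z_k(t))/2$, so $Z_k(t)\le p\Pr[\mathrm{Bin}(t,\frac12)\ge k]$. By Hoeffding's inequality, this is less than $1$ for $t\le 2k-q^{2/3}$ and $q$ large. Hence, for both algorithms,
$$\mathit{coarse}(e)=2k+o(q)\quad\text{for every } e \text{ in panel } k. \tag{1}$$

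**FibFlat algorithm.** This new list is for $p=q$. Let $y(r)$ be the least integer $y\ge0$ with $r\le y(y+1)/2$. Panel $k$ has two parts, performed in this order.

- *Fibonacci part.* Each row $i>7k$ is zeroed out by row $i-y(i-7k)$, in decreasing order of $y(i-7k)$.
- *Flat part.* Rows $k+1,\dots,\min(7k,q)$ are zeroed out by row $k$, in this order.

To check the first part, write $r=i-7k$. The pivots used at a given value $y$ are distinct and satisfy $(y-1)(y-2)/2\le r\le y(y-1)/2$, so they are not yet zeroed out. Moreover, row $r$ is involved only at values $y\le y(r+1)+1$, and it was zeroed out in the previous panel at the value $y(r+7)\ge y(r+1)$. Therefore
$$\mathit{coarse}(e)=2k+y(q)-y(i-7k)=2k+O(\sqrt q) \tag{2}$$
is a coarse schedule of the Fibonacci parts. Every row undergoes all its Fibonacci eliminations before its flat ones.

### 3.2 Tiled algorithms

Define
$$A_\mu(s)=\frac{\mu s^2}{66}+\frac{5s^3}{9801},\qquad B_\mu(s)=\frac{s^3}{576}-\frac{(s-6\mu)_+^3}{1188}.$$
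In particular $B_0(s)=17s^3/19008$.

Let $F=A_\mu$, or let $\mu=0$ and $F=B_0$. Let $s_F\in(0,22)$ be the root of
$$F(s)+(22-s)F'(s)=w, \tag{3}$$
and put $c_F=F'(s_F)$. The left side of (3) increases from $0$. Substitution shows that $s_F<15$ in all cases, and that $s_F<14$ when $\mu\ge1$. Set
$$T_F(c)=\begin{cases}s+\dfrac{w-F(s)}{c},\ \text{ where } F'(s)=c, & \text{if } c\le c_F,\\[4pt] 22 & \text{if } c\ge c_F.\end{cases}$$
In the first line, $s$ maximizes the displayed expression. Comparing with $s=s_F$ shows that $T_F(c)>22$ when $c<c_F$.

**Theorem 1.** *Let $p\ge q\to\infty$, $p/q\to\lambda=1+\mu$ and $P/q^2\to c\in(0,\infty)$.*

1. *If $p=q$, then $\mathrm{Opt}=T_{B_0}(c)\,q+o(q)$, and FibFlat attains this value. Explicitly,*
$$\mathrm{Opt}=\frac{4q^3}{P}+16\sqrt{\frac{11P}{17}}+o(q)\qquad\text{for } c\le c_{B_0}=0.2588\ldots$$
2. *For every $\lambda\ge1$, the best schedule of Fibonacci and the best schedule of Greedy both have makespan $T_{A_\mu}(c)\,q+o(q)$.*
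3. *If $\lambda\ge2$, then $\mathrm{Opt}=T_{A_\mu}(c)\,q+o(q)$.*
4. *For $p=q$, we have $\mathrm{Opt}=22q+o(q)$ if and only if $c\ge c_{B_0}$. For $\lambda>1$, this holds if and only if $c\ge c_{A_\mu}$.*

| Shape | Roofline bound | Optimum | Fibonacci, Greedy |
|---|---|---|---|
| $p=q$ | 0.182 | 0.259 | 0.326 |
| $\lambda\downarrow1$ | 0.182 | 0.326 | 0.326 |
| $\lambda=2$ | 0.455 | 0.704 | 0.704 |
| $\lambda=4$ | 1.000 | 1.467 | 1.467 |

*Table 1: Least value of $c$ that allows makespan $22q+o(q)$, computed from (3) and rounded. The roofline column is $w/22$.*

## 4 Lower bounds

In this section $\mu$ stands for $(p-q)/q$. All bounds are continuous in $\mu$, so this changes them by $o(1)$.

The *level* of a task is the largest total weight of a path of tasks that follows it. Let $q^3\,\mathrm{Tail}(s)$ be the weight of the tasks of level less than $sq$. All other tasks must end at least $sq$ time units before the end of the schedule. If there is such a task, then, as in [9],
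$$\text{makespan}\ \ge\ sq+\frac{W-q^3\,\mathrm{Tail}(s)}{P}. \tag{4}$$
We fix $s\in(0,18]$ and bound $\mathrm{Tail}(s)$ for an arbitrary list.

### 4.1 Heights of eliminations

Consider the eliminations of panels $1,\dots,q-1$. From each one, draw a *pivot arc* to the next elimination that involves its pivot, and a *row arc* to the next one that involves the row it zeroes out.

Pivot arcs stay within a panel. In panel $k$, only the last elimination with pivot $k$ has no pivot arc, and we call it the *root*. Row arcs lead to the next panel, and they exist whenever $k<q-1$. An elimination receives at most two arcs, one for each of its rows.

The *height* $\mathit{ht}(e)$ is the largest number of pivot arcs on a path starting at $e$. For integers $x,d\ge0$, let
$$m(x,d)=\#\{e \text{ in panel } q-1-x:\ \mathit{ht}(e)<d\},$$
with $m(x,d)=0$ for $x>q-2$. Then $m(x,d)\le n(x):=p-q+1+x$. For real arguments, put $\hat m(x,\delta)=m(\lfloor qx\rfloor,\lfloor q\delta\rfloor)/q$, so that $\hat m\le\mu+x+1/q$.

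**Lemma 1.** *For $e$ in panel $k$, the level of TTMQR$(e,j)$ is at least $12(q-1-k)+4(q-j)+6\,\mathit{ht}(e)$. Moreover,*
$$\mathrm{Tail}(s)\le18\iint_V\hat m\,dx\,d\delta+o(1),\qquad V=\{x,\delta\ge0:\ 12x+6\delta\le s\le16x+6\delta\}.$$

*Proof.* Take a path from $e$ with $\mathit{ht}(e)$ pivot arcs, and extend it to panel $q-1$ by row arcs. To an elimination $e'$ of this path, in panel $k'$, associate the task TTMQR$(e',\max(j,k'+1))$. These tasks lie on one path of the task graph, whose length grows as follows.

- A pivot arc adds a TTMQR, of weight 6.
- A row arc into a panel $k'<j$ adds an UNMQR and a TTMQR, of total weight 12.
- Each of the $q-j$ other row arcs also adds a GEQRT, for a total of 16.

This proves the first claim.

Now pair TTMQR$(e,j)$ with UNMQR$(i,k,j)$, where $e$ zeroes out $(i,k)$. The UNMQR has the larger level, and the unpaired tasks weigh $O(q^2)$. With $x=q-1-k$ and $y=q-j$,
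$$q^3\,\mathrm{Tail}(s)\le12\sum_{x\ge0}\sum_{y=0}^{x}m\Big(x,\Big\lceil\frac{(sq-12x-4y)_+}{6}\Big\rceil\Big)+O(q^2).$$
Since $m\le p$ and $m$ is monotone in $d$, replacing the sums by integrals costs $O(q^2)$. Scaling by $q$ and substituting $\delta=(s-12x-4y)/6$ for $y$ gives the second claim. ∎

**Lemma 2.** *For all integers $x,d\ge0$:*

*(a) $m(x+1,d)+m(x,d+1)\le2m(x,d)+1$;*

*(b) if $m(x,d)<n(x)$, then $m(x',d)\le m(x,d)$ for all $x'\ge x$.*

*Proof.* Let $S$ be the set counted by $m(x,d)$. It receives at most $2|S|$ arcs. Every elimination counted by $m(x+1,d)$ sends its row arc into $S$. Every elimination counted by $m(x,d+1)$, except the root, sends its pivot arc into $S$. This proves (a).

For (b), it suffices to treat $x'=x+1$, because $n$ is increasing. The case $S=\emptyset$ is clear. Otherwise $S$ is closed under pivot arcs, so it contains the root and receives $|S|-1$ pivot arcs from itself. Some elimination of the panel lies outside $S$, and its path of pivot arcs to the root supplies one more. At most $|S|$ row arcs can therefore enter $S$. ∎

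The next lemma is the main tool. It uses the fact that $m$ is an integer.

**Lemma 3.** *There is an unbounded polygonal curve $\Gamma\subset\{(\xi,\zeta):0\le\xi\le\zeta\}$, starting at the origin and nondecreasing in both coordinates, with the following property. If $(\xi,\zeta)\in\Gamma$ and $\zeta\le\mu+2\xi$, then for $\delta\le3$,*
$$\hat m(x,\delta)\le\max(\delta,\zeta)-\xi+\varepsilon_q\quad\text{whenever}\quad x\ge\xi+(\delta-\zeta)_++\varepsilon_q. \tag{5}$$
*Here $\varepsilon_q=O(q^{-1/3})$ does not depend on the list.*

*Proof.* Let $\varphi(x,d)=m(x,d)+x-d$. Lemma 2(a) gives
$$\varphi(x+1,d)+\varphi(x,d+1)\le2\varphi(x,d)+1.$$
As $\varphi$ is an integer, one of the two terms on the left is at most $\varphi(x,d)$. Since $\varphi(0,0)=0$, there is an infinite lattice path from the origin along which $m(x,d)\le d-x$. Let $\Gamma$ be this path scaled by $1/q$.

It suffices to prove (5) at vertices. Indeed, a point on a vertical edge can be replaced by the lower endpoint, and a point on a horizontal edge by the right endpoint. So let $(x_0,d_0)$ be a vertex with $d_0\le p-q+2x_0$. Then $m(x_0,d_0)\le d_0-x_0<n(x_0)$. By Lemma 2(b),
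$$m(x,d)\le d_0-x_0\qquad(x\ge x_0,\ d\le d_0).$$

Next let $d_0<d\le3q$, $b=d-d_0+\lceil q^{2/3}\rceil$ and $x\ge x_0+b$. Start a random walk at $(x-b,d_0)$ that increases one of its two coordinates by 1, each with probability $\frac12$. Stop when the first coordinate reaches $x$. The number $Y$ of vertical steps has mean $b$ and variance $2b$.

By Lemma 2(a), each step increases $m$ by at most $\frac12$ in conditional expectation. The walk makes $2b$ steps on average, so
$$\mathbb E\,m(x,d_0+Y)\le d_0-x_0+b.$$
Chebyshev's inequality gives $\Pr[Y<d-d_0]=O(q^{-1/3})$. Since $0\le m\le p$ and $m$ is nondecreasing in $d$, we obtain $m(x,d)\le d-x_0+O(q^{2/3})$. ∎

### 4.2 The work available at the end

**Proposition 1.** *For every list and every $s\in(0,18]$,*
$$\mathrm{Tail}(s)\le\max\{A_\mu(s),B_\mu(s)\}+o(1).$$

*Proof.* The horizontal slices of $V$ are the intervals $I_\delta=[(s-6\delta)/16,\,(s-6\delta)/12]$. The terms $\varepsilon_q$ in (5) change the integral over a slice by $o(1)$, uniformly, and we omit them.

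**Comparison functions.** Direct integration gives $18\iint_V\min(\delta,\mu+x)=B_\mu(s)$. For $0\le\rho\le\min(\mu,s/6)$, define
$$m_\rho(x,\delta)=\begin{cases}\mu+x&\text{if }\delta-x\ge\rho,\\ \min(\delta,\rho)&\text{otherwise.}\end{cases}$$
With $s'=s-6\rho$,
$$18\iint_Vm_\rho=\frac{s^3-s'^3}{576}+A_{\mu-\rho}(s'). \tag{6}$$
The derivative of (6) with respect to $\rho$ is $s'\big(as'-\frac2{11}(\mu-\rho)\big)$, where $a=\frac1{32}-\frac1{66}-\frac{10}{1089}<\frac1{33}$. The second factor increases with $\rho$, so (6) is largest at an endpoint. At $\rho=0$ it equals $A_\mu(s)$. At the other endpoint, $m_\rho\le\min(\delta,\mu+x)$ almost everywhere on $V$, so it is at most $B_\mu(s)$.

It thus suffices to bound $\iint_V\hat m$ by the integral of $\min(\delta,\mu+x)$ or of some $m_\rho$.

Follow $\Gamma$ until it first meets one of the lines $\zeta-\xi=\mu$ and $16\xi+6\zeta=s$. Call this point $(\alpha,\beta)$, and put $\rho=\beta-\alpha$. For $\delta<\beta$, the slice $I_\delta$ lies to the right of $\alpha$. Applying (5) at a point of $\Gamma$ with ordinate $\delta$, and at $(\alpha,\beta)$, gives
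$$\hat m\le\min(\delta,\rho)\quad\text{on } I_\delta,\ \text{ for }\delta<\beta. \tag{7}$$

**Case $\rho=\mu$.** Let $\delta>\beta$. If $\delta-x<\mu$, then (5) at $(\alpha,\beta)$ gives $\hat m\le\delta$. Otherwise $\hat m\le\mu+x\le\delta$. With (7), this shows that $\hat m\le\min(\delta,\mu+x)$ on $V$.

**Case $\rho<\mu$.** Now $s=22\alpha+6\rho$, and we compare $\hat m$ with $m_\rho$. Let $\Gamma'$ be the part of $\Gamma$ from $(\alpha,\beta)$ to its first point $(\alpha',\beta')$ on the line $12\xi+6\zeta=s$. On $\Gamma'$ we have $\alpha\le\xi\le4\alpha/3$ and
$$\zeta\le s/6-2\xi=\rho+11\alpha/3-2\xi\le\mu+2\xi,$$
so (5) applies. Let $\rho-\Delta$ be the minimum of $\zeta-\xi$ on $\Gamma'$, so that $\Delta\ge0$.

*Slices below $\beta$.* Here $\hat m\le m_\rho$ by (7). For $0<t<8\alpha/9$, the slice $I_{\beta-t}$ contains $[4\alpha/3,\,4\alpha/3+t/2]$. On this interval $m_\rho=\rho$, while (5) at the minimizing point gives $\hat m\le\rho-\Delta$. These slices therefore contribute at least $16\Delta\alpha^2/81$ to $\iint_V(m_\rho-\hat m)$.

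*Slices above $\beta$.* Let $R\le4\alpha/3$ be the right end of $I_\delta$. If $\delta\le\beta'$, choose $\xi$ with $(\xi,\delta)\in\Gamma'$, and otherwise put $\xi=R$. In both cases $\xi\in I_\delta$, $\delta-\xi\ge\rho-\Delta$, and $\hat m\le\delta-\xi$ on $(\xi,R)$. Let $\xi_0=\delta-\rho$ be the point where $m_\rho$ jumps. To the left of $\xi_0$ we always have $\hat m\le m_\rho$.

Suppose that $\xi\le\xi_0$. If $\xi_0\ge R$, the slice contributes a nonnegative amount. Otherwise $\xi\ge\alpha$, and the slice contributes at least
$$(\xi_0-\xi)(\mu+2\xi-\delta)-(R-\xi_0)(\xi_0-\xi)=(\xi_0-\xi)(\mu-\rho+2\xi-R)\ge0.$$

Suppose that $\xi>\xi_0$. Then $\hat m$ can exceed $m_\rho$ only on $(\xi_0,\xi)$, which has length at most $\Delta$. There, (5) at $(\alpha,\beta)$ bounds the excess by $\delta-\beta$. This situation requires $\xi_0<R$, that is, $\delta-\beta<2\alpha/9$. The total excess is thus at most $2\Delta\alpha^2/81$, which the slices below $\beta$ cover.

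Hence $\iint_V\hat m\le\iint_Vm_\rho$. ∎

For a rectangular matrix, a short critical path rules out the second term of the maximum.

**Proposition 2.** *(a) Every list has critical path length at least $22q-o(q)$.*

*(b) Let $\lambda>1$, and consider lists with critical path length at most $22q+o(q)$. Then $\hat m(x,\delta)\to0$ whenever $\delta<x$, and $\mathrm{Tail}(s)\le A_\mu(s)+o(1)$.*

*Proof.* By Lemma 1, the critical path has length at least $16(q-2)+6\,\mathit{ht}(e)$ for each of the $p-1$ eliminations $e$ of panel 1.

(a) Fix $\epsilon>0$. By (5) at the origin, at most $(1-\epsilon+o(1))q$ of these eliminations have height below $\lfloor(1-\epsilon)q\rfloor$. So one of them has at least that height.

(b) Fix $0<\epsilon<\lambda-1$. All heights in panel 1 are at most $q+o(q)$, so $\hat m(1-2/q,\,1+\epsilon/2)\to\lambda$. If $\Gamma$ had a point with $\zeta-\xi=\epsilon$ and $\zeta\le1$, then (5) would bound the same quantity by $1+\epsilon/2+o(1)$. For large $q$, therefore, $\zeta-\xi<\epsilon$ on $\Gamma$ as long as $\zeta\le1$.

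Now (5) gives $\hat m(x,\delta)\le\epsilon+o(1)$ for $\delta<x\le1$, and $\hat m=0$ for $x>1$. Let $\epsilon\to0$, and apply Lemma 1 and (6) with $\rho=0$. ∎

## 5 Matching schedules

We first build a schedule of length $22q+o(q)$ whose average load is $c_Fq^2$ until time $(22-s_F)q$ and decreases afterwards. Slowing it down then handles every $c$.

### 5.1 From average load to processors

The next lemma combines Brent's slow-down principle [10] with random delays, a technique from packet routing and job-shop scheduling [7].

**Lemma 4.** *Suppose that a list has a schedule, with no processor limit, of makespan at most $22q+o(q)$. Suppose that for each $t$ the tasks started by time $tq$ weigh $(\int_0^t\ell+o(1))q^3$, where $\ell$ is bounded and $\int_0^{22}\ell=w$. Then the list has a schedule on $P$ processors of makespan at most*
$$q\int_0^{22}\max\{1,\ell(t)/c\}\,dt+o(q).$$

*Proof.* Replace each start time $tq$ by $q\int_0^t\max(1,\ell/c)$. Differences between start times do not shrink, so this gives a schedule $\sigma$. It has the required makespan. The tasks that it starts in any interval of length $aq$ weigh at most $(ca+o(1))q^3$, uniformly.

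Fix $0<\epsilon\le\frac12$ and put $K=\lceil\epsilon^3q\rceil$. Draw independent variables $U_1,\dots,U_q$, uniform on $[0,1]$. Start a task $v$ of panel $k$ that writes column $j$ at time
$$(1+\epsilon)\sigma(v)+\epsilon U_j\min(j-k,K).$$
Along a direct dependency the second term decreases by at most $\epsilon$, while the stretching provides at least $2\epsilon$ of slack. So this is again a schedule.

Cut time into slots $[t,t+\epsilon)$. Call a slot *bad* if more than $P$ tasks start in $(t-6,t+\epsilon)$. We count two kinds of tasks in this window.

- *Tasks with $j-k\ge K$.* Each starts in the window with probability at most $(6+\epsilon)/(\epsilon K)$. At most $(1+o(1))P\epsilon K/(6+6\epsilon)$ of them can do so. For large $q$, their expected number is thus at most $(1-\epsilon/2)P$. The columns are independent and each contributes at most $2p$ tasks, so the variance is $O(q^3)$. By Chebyshev's inequality, we can fix the $U_j$ so that the number exceeds $(1-\epsilon/4)P$ for only $o(q)$ slots.
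- *Tasks with $j-k<K$.* There are at most $2pqK$ of them, and each is counted for $O(1/\epsilon)$ slots. Their number exceeds $\epsilon P/4$ for only $O(\epsilon q)$ slots.

There are therefore $O(\epsilon q)$ bad slots. The tasks that start within one slot are independent and write distinct tiles, so there are at most $pq$ of them. At each bad slot, wait 6 time units, run these tasks in $\lceil pq/P\rceil$ rounds of length 6, and postpone all later tasks by the time inserted. Each bad slot costs $O(1)$, and the resulting schedule runs on $P$ processors. Finally let $\epsilon\to0$. ∎

Fix $F$, and write $c^*=c_F$ and $t^*=22-s_F$. We will achieve the load
$$\ell(t)=c^*\ \text{ on }[0,t^*],\qquad \ell(t)=F'(22-t)\ \text{ on }[t^*,22]. \tag{8}$$
By (3) its integral is $w$. For this load, the integral in Lemma 4 equals $T_F(c)$.

### 5.2 Levelling the load

A *timing* gives each elimination a number $\theta(e)\ge10$. Between consecutive eliminations that involve the same row, $\theta$ must grow by at least 6 within a panel, and by at least 16 from one panel to the next. A coarse schedule gives the timing $6\,\mathit{coarse}(e)+10k$.

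A timing defines an early schedule $E$. Start TTQRT$(e)$ at $\theta(e)-2$ and TTMQR$(e,j)$ at $\theta(e)$. If $e$ is the first elimination that involves row $i$ in panel $k$, start GEQRT$(i,k)$ at $\theta(e)-10$ and UNMQR$(i,k,j)$ at $\theta(e)-6$. When $p=q$, the task GEQRT$(q,q)$ is appended at the end.

In $E$, a dependency from a TTMQR to an UNMQR of the next panel has at least 4 units of slack. Delaying every update by $4(j-k-1)$ therefore gives a second, late schedule $L$.

For a continuous nonincreasing function $h\ge0$, let
$$\sigma_h(v)=\min\{t\ge E(v):\ t+q\,h(t/q)\ge L(v)\}.$$
This is a form of the highest-level-first rule [6], and $E\le\sigma_h\le L$. It is a schedule: if $u$ has weight $a$ and precedes $v$, then $\sigma_h(v)-a$ satisfies both conditions in the definition of $\sigma_h(u)$.

To compute its load, we divide $\theta$ and $k$ by $q$ and give each elimination mass $q^{-2}$. In both applications below, the pairs $(\theta,k)$ have a limit distribution $\nu$, supported in $\theta\ge22k$. Also, for all but $O(q)$ pairs $(i,k)$, row $i$ is zeroed out within time $o(q)$ of its first use in panel $k$. Each elimination thus accounts for weight 12 per trailing column. The tasks with $E\le tq$ and $L\le vq$ then weigh $(\Phi(t,v)+o(1))q^3$, where
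$$\Phi(t,v)=3\int_{\theta\le t}\min\{4(1-k),(v-\theta)_+\}\,d\nu.$$

Put $N(t)=\nu\{\theta\le t\}$ and $M(u)=\nu\{\theta-4k\le u\}$. For a constant $h$, let $G_h(t)=\Phi(t,t+h)$. Its integrand is $(t+h-\theta)-(t+h-4-\theta+4k)_+$. If $t\le22-11h/2$, the last term vanishes for $\theta>t$, because $\theta\ge22k$. Differentiating gives
$$G_h'(t)=3\,[\,hN'(t)+N(t)-M(t+h-4)\,]\qquad(t\le22-11h/2). \tag{9}$$

In the next lemma, $\omega$ stands for work that is scheduled separately.

**Lemma 5.** *Let $\omega\ge0$, $h_1>0$, $0\le t_1<t^*$ and $f_h(t)=G_h(t)+\omega-c^*t$. Assume that:*

*(i) for $0\le h\le h_1$, the function $G_h'$ is continuous on $[0,t^*]$, first strictly increasing and then strictly decreasing (either part may be empty);*

*(ii) $f_0(t^*)=f_0'(t^*)=0$;*

*(iii) $f_{h_1}(t_1)=0$, and $f_{h_1}\ge0$ on $[t_1,t^*]$;*

*(iv) $3h_1N'\le c^*$.*

*For $t\in(t_1,t^*]$, let $h(t)=\min\{h\ge0:f_h(t)\ge0\}$. Then $f_{h(t)}(t)=0$ and $h(t^*)=0$. Moreover, $h(t)$ is nonincreasing and $t+h(t)$ is nondecreasing, so $h(t)$ is continuous.*

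*Proof.* The function $f_h$ is continuous and nondecreasing in $h$. By (i) and (ii), $f_0$ first falls and then rises. As $f_0(t_1)\le0=f_0(t^*)$, we have $f_0\le0$ on $[t_1,t^*]$. With (iii), this gives $h(t)\le h_1$, $f_{h(t)}(t)=0$ and $h(t^*)=0$.

Fix $t$ and let $h=h(t)$. Since $f_h(t_1)\le0=f_h(t)$, we have $f_h'\ge0$ somewhere before $t$. By (i), $f_h$ can then only rise and afterwards fall on $[t,t^*]$. It is nonnegative at both ends, hence throughout. So $h(t')\le h(t)$ for $t'>t$.

Finally, let $t<t'$, and suppose that $v=t+h(t)$ exceeds $v'=t'+h(t')$. Then (iv) gives the contradiction
$$c^*(t'-t)=\Phi(t',v')-\Phi(t,v)\le\Phi(t',v)-\Phi(t,v)\le3\int_t^{t'}(v-\theta)N'(\theta)\,d\theta<c^*(t'-t).\qquad∎$$

We extend $h(t)$ continuously by constants outside $(t_1,t^*]$. Because $t+h(t)$ is nondecreasing, the tasks that $\sigma_h$ starts by time $tq$ weigh $(G_{h(t)}(t)+o(1))q^3$.

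### 5.3 Fibonacci and Greedy

**Proposition 3.** *For every $\lambda\ge1$, Fibonacci and Greedy have schedules on $P$ processors of makespan at most $T_{A_\mu}(c)\,q+o(q)$.*

*Proof.* Take $F=A_\mu$, so that $t^*>7$. By (1), there is a timing $\theta(e)=22k+o(q)$, and its late schedule ends by $22q+o(q)$. On $[0,22]$ and $[0,18]$ respectively,
$$N'(t)=\frac{\lambda-t/22}{22},\qquad M'(u)=\frac{\lambda-u/18}{18}.$$
From (9) and $G_0(22)=w$, we get $G_0(t)=w-A_\mu(22-t)$ for $t\ge4$.

We apply Lemma 5 with $\omega=0$, $t_1=0$ and $h_1=22c^*/(3\lambda)$. Condition (ii) follows from (3), and (iv) holds because $N'\le\lambda/22$. Also $c^*t^*=G_0(t^*)\le12N(t^*)<12\lambda t^*/22$, so $h_1<4$.

For (i), there are three ranges.

- For $t<4-h$, we have $G_h''=\frac3{22}\big(\lambda-\frac{t+h}{22}\big)>0$.
- For $4-h<t<22-11h/2$, put $r=22-t-h$. Then $G_h''=\frac3{22}\big(\mu+\frac r{22}\big)-\frac3{18}\big(\mu+\frac r{18}\big)<0$.
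- For larger $t$, the minimum in $\Phi$ is always $4(1-k)$, so $G_h'=12(1-t/22)N'(t)$. This decreases, and it agrees with (9) at the junction.

For (iii), we have $f_{h_1}(0)=f_{h_1}'(0)=0$. So $f_{h_1}$ first rises and then possibly falls, and $f_{h_1}(t^*)\ge f_0(t^*)=0$.

The schedule $\sigma_h$ therefore has load (8), and Lemma 4 applies. ∎

### 5.4 FibFlat

A flat tree leaves much work for the end, but offers little at the start. The Fibonacci parts fill this gap.

**Proposition 4.** *For $p=q$, FibFlat has a schedule on $P$ processors of makespan at most $T_{B_0}(c)\,q+o(q)$.*

*Proof.* Take $F=B_0$. Equation (3) reads $17s^2(33-s)=38016$, which gives $s_F=9.822\ldots$, $t^*=12.177\ldots$ and $0.258<c^*<0.259$.

For $\kappa\le1/7$, the Fibonacci parts of the first $\kappa q$ panels weigh $(\Omega(\kappa)+o(1))q^3$, where
$$\Omega(\kappa)=12\int_0^\kappa(1-7k)(1-k)\,dk=12\kappa-48\kappa^2+28\kappa^3.$$
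Put $\omega=\Omega(1/7)=40/49$.

**The flat parts.** Give $\mathit{elim}(i,k,k)$ the time $16k+6i+C\sqrt q$, for a large constant $C$. The timing conditions hold among these eliminations, and their late schedule ends by $22q+o(q)$.

Let $\nu$, $N$, $M$ and $G_h$ refer to the flat parts only. The points $(i/q,k/q)$ fill the triangle with vertices $(0,0)$, $(1,1/7)$ and $(1,1)$. Hence, on $[0,22]$ and $[0,18]$ respectively,
$$N'(t)=\min\Big\{\frac{3t}{638},\frac{22-t}{352}\Big\},\qquad M'(u)=\min\Big\{\frac u{162},\frac{18-u}{216}\Big\}.$$
These functions peak at $t_0=58/7$ and at $u=54/7$. We use only $h\le7/4$, so (9) is valid on $[0,t^*]$. We now check the conditions of Lemma 5.

*Condition (i).* On $[0,t_0]$,
$$G_h(t)=\frac{3(t^3+3ht^2)}{1276}-\frac{(t+h-4)_+^3}{324},\qquad G_h''(t)=\frac{9(t+h)}{638}-\frac{(t+h-4)_+}{54}. \tag{10}$$
On this interval $G_h''$ is concave, at most $18/319$, and greater than $0.029$ at $t_0$. It is thus positive on $(0,t_0]$. For $t>t_0$, we have $G_h''=3[(22-t-h)/352-M'(t+h-4)]$. This decreases until $t+h-4=54/7$ and is negative afterwards.

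*Condition (ii).* For $t\ge82/7$, (9) gives $G_0(t)+\omega=4-B_0(22-t)$. As $t^*>82/7$, the condition follows from (3).

*Condition (iv).* We have $3\cdot\frac74\cdot\max N'=\frac9{44}<c^*$.

*Condition (iii).* By (10), $G_{7/4}(23/4)=0.7227\ldots$ and $G_{7/4}'(23/4)=0.2617\ldots$ At $t=23/4$, therefore, $f_{7/4}>0.049$ and $0<f_{7/4}'<0.004$. By convexity, $f_{7/4}>0$ on $[0,23/4]$. Afterwards it rises and then possibly falls, and it ends at a nonnegative value. So $f_{7/4}\ge0$ on $[0,t^*]$.

Let $h_1\le7/4$ be the least $h\ge0$ such that $f_h\ge0$ on $[0,t^*]$. Then $h_1>0$, because $f_0<0$ just before $t^*$. By minimality, $f_{h_1}$ has a zero $t_1$.

For $0<t\le t^*$, the value $G_h(t)$ increases strictly with $h\in[0,7/4]$, through the eliminations near $\theta=22k=t$. Hence $f_{h_1}(t^*)>0$. As $f_{h_1}(0)=\omega>0$ too, $t_1$ is an interior minimum, and $G_{h_1}'(t_1)=c^*$.

Lemma 5 now provides a function $h(t)$. It equals $h_1$ on $[0,t_1]$, because $f_h(t_1)<0$ for $h<h_1$.

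We also need $t_1<t_0$. By (10), $G_h'(t_0)$ is concave in $h$. It equals $0.314\ldots$ at $h=0$, and it exceeds $G_{7/4}'(23/4)$ at $h=7/4$. So $G_{h_1}'(t_0)>c^*$, and by (i) the function $f_{h_1}$ has no local minimum in $[t_0,t^*)$.

**The Fibonacci parts.** By time $t\le t_1$, these must supply the missing work
$$D(t)=c^*t-G_{h_1}(t).$$
This function increases strictly from $0$ to $\omega$, and $D'(t_1)=0$. Define $\kappa(t)\in[0,1/7]$ by $\Omega(\kappa(t))=D(t)$. We claim that
$$\kappa'(t)\le1/22\quad\text{and}\quad\kappa(t)\ge t/58\qquad(0\le t<t_1). \tag{11}$$
The first inequality says that the Fibonacci parts can keep this pace. The second says that they release their rows in time for the flat parts.

We have $D''\ge-18/319$ and $D'(t_1)=0$. Integrating $(D'^2)'$ from $t$ to $t_1$ gives $D'^2\le\frac{36}{319}(\omega-D)$. In the same way, $\Omega''\le-72$ and $\Omega'(1/7)=0$ give $\Omega'^2\ge144(\omega-\Omega)$. Hence $\kappa'^2\le1/1276<1/22^2$.

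For the second inequality, let $\psi(t)=c^*t-G_{h_1}(t)-\Omega(t/58)$ on $[0,t_0]$. By (10), $\psi''$ is convex, and $\psi''(t_0)<72/58^2-0.029<0$. So $\psi'$ first increases, possibly on an empty interval, and then decreases. As $\psi'(0)=c^*-12/58>0$, the function $\psi$ first rises and then possibly falls. Since $\psi(0)=0$ and $\psi(t_1)=\omega-\Omega(t_1/58)\ge0$, we get $\psi\ge0$ on $[0,t_1]$. This proves (11).

Let $\gamma$ be the inverse of $\kappa$, extended with slope 22 beyond $1/7$. By (11), its slope is at least 22 and $\gamma(x)\le58x$. With the coarse schedule (2), give each Fibonacci elimination the time
$$\theta(e)=q\,\gamma\Big(\frac{6\,\mathit{coarse}(e)+10k}{22q}\Big).$$
The slope bound ensures the timing conditions among these eliminations. Row $i$ takes part in them only in panels $k\le i/7$, hence at times at most $58i/7+O(\sqrt q)$. Its flat eliminations have $k\ge i/7$, hence times at least $58i/7+C\sqrt q$. For $C$ large, we thus have a timing of the whole list.

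**The whole schedule.** Run the tasks timed by Fibonacci eliminations according to $E$, and the others according to $\sigma_h\ge E$. No task of the first group depends on one of the second, so this is a schedule. In units of $q^3$, the weight started by time $tq$ tends to

- $D(t)+G_{h_1}(t)=c^*t$ on $[0,t_1]$;
- $\omega+G_{h(t)}(t)=c^*t$ on $[t_1,t^*]$;
- $\omega+G_0(t)=4-B_0(22-t)$ on $[t^*,22]$.

This is the load (8), and Lemma 4 applies. ∎

### 5.5 Proof of Theorem 1

By (4) and Proposition 2(a), a list with $\mathrm{Tail}(s)\le F(s)+o(1)$ for all $s\le s_F$ has makespan at least $T_F(c)\,q-o(q)$. We use this in each part.

**Proof of (1).** We have $A_0\le B_0$, so Proposition 1 gives the lower bound. Proposition 4 gives the upper bound. Solving $B_0'(s)=c$ yields $s=24\sqrt{11c/17}$ and $T_{B_0}(c)=4/c+2s/3$ for $c\le c_{B_0}$.

**Proof of (2).** The upper bound is Proposition 3. For the lower bound, fix $0<\epsilon<1$ and keep only the first $q'=\lfloor(1-\epsilon)q\rfloor$ columns. By (1), the restricted list has critical path length at most $22q'+o(q)$, and $p/q'$ tends to a limit greater than 1. So Proposition 2(b) applies to it. Heights can only grow when the other panels are restored. For the full list, therefore, $\hat m(x,\delta)\to0$ whenever $\delta<x-\epsilon$. Letting $\epsilon\to0$, Lemma 1 and (6) give $\mathrm{Tail}(s)\le A_\mu(s)+o(1)$.

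**Proof of (3).** Let $g=A_1-B_1$. Then $g(0)=g'(0)=0$, the function $g''$ is first positive and then negative, and $g(14)=0.036\ldots>0$. So $g\ge0$ on $[0,14]$. By homogeneity, $B_\mu(s)\le A_\mu(s)$ for $s\le14\mu$. For $\mu\ge1$ this covers all $s\le s_{A_\mu}<14$. Propositions 1 and 3 conclude.

**Proof of (4).** The square case follows from (1). For $\lambda>1$, sufficiency follows from Propositions 3 and 2(a). Conversely, lists of makespan $22q+o(q)$ satisfy the hypothesis of Proposition 2(b). Hence $T_{A_\mu}(c)\le22$, which forces $c\ge c_{A_\mu}$. ∎

**Remarks:**

1. The roofline cannot be attained in general. For $p=q$ and $c=2/11$ it predicts time $22q$, whereas the optimum is about $27.5\,q$, or 25% more.

2. For $p=q$ and $c=c_{B_0}$, the best schedules of Fibonacci and Greedy take about $24.1\,q$, against $22q$ for FibFlat. The FibFlat list does not depend on $P$.

3. Part (3) does not extend to all $\lambda>1$. The first $q$ columns of a $p\times p$ factorization form a $p\times q$ factorization, so $\mathrm{Opt}\le\lambda T_{B_0}(c/\lambda^2)\,q+o(q)$. For $c=c_{B_0}$ and $\lambda$ close to 1, this is smaller than $T_{A_\mu}(c)\,q$.

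## 6 Conclusion

We have determined the optimal makespan of tiled QR factorization up to $o(q)$, over all elimination lists and schedules, when $P$ is of order $q^2$ and either $p=q$ or $p/q\to\lambda\ge2$. In the tall case, the asymptotic optimality of Fibonacci and Greedy extends from the critical path to the whole trade-off between time and processors. In the square case, FibFlat is asymptotically optimal, and it is strictly faster than both whenever $c<c_{A_0}\approx0.326$.

Several questions remain. For $1<\lambda<2$, we know the number of processors needed to reach $22q+o(q)$, but not the full trade-off below that number. We have not estimated the $o(q)$ terms or run experiments, so the matrix size at which FibFlat becomes useful is unknown. Finally, TS kernels are faster in practice than their flop counts suggest [1], and it would be worthwhile to find the optimal mix of TS and TT kernels under measured weights.

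## References

[1] H. Bouwmeester, M. Jacquelin, J. Langou and Y. Robert. Tiled QR factorization algorithms. arXiv:1104.4475, 2011.

[2] H. Bouwmeester. *Tiled Algorithms for Matrix Computations on Multicore Architectures*. PhD thesis, University of Colorado, 2012. arXiv:1303.3182.

[3] M. Cosnard and E. M. Daoudi. Optimal algorithms for parallel Givens factorization on a coarse-grained PRAM. *J. ACM*, 41(2):399–421, 1994.

[4] M. Cosnard, J.-M. Muller and Y. Robert. Parallel QR decomposition of a rectangular matrix. *Numer. Math.*, 48:239–249, 1986.

[5] M. Cosnard and Y. Robert. Complexity of parallel QR factorization. *J. ACM*, 33(4):712–723, 1986.

[6] T. C. Hu. Parallel sequencing and assembly line problems. *Oper. Res.*, 9(6):841–848, 1961.

[7] F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2):167–186, 1994.

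[8] J. J. Modi and M. R. B. Clarke. An alternative Givens ordering. *Numer. Math.*, 43:83–90, 1984.

[9] W. Quach and J. Langou. A makespan lower bound for the scheduling of the tiled Cholesky factorization based on ALAP scheduling. arXiv:1510.05107, 2015.

[10] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 21(2):201–206, 1974.
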